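# One Midpoint Inequality for the Convergence of Multi-Objective Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Objective Meta Learning (MOML) replaces the lower-level solution of a bi-level problem by the result of $K$ gradient steps. Ye et al. (2021) proved that, under convexity assumptions, the Pareto frontier and the efficient solution set of the truncated problem converge to those of the exact problem. Their proof relies on the stability theory of convex vector optimization. In this paper, we derive the whole theorem from one elementary inequality, which matches each efficient solution of either problem with an efficient solution of the other. The proof needs no weakly minimal points, recession cones, separation arguments or stability theorems. It also applies to nonconvex truncated objectives and gives an explicit rate under strong convexity.

## 1 Introduction

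A meta learner often has to balance several goals, such as accuracy, robustness and model size. Ye et al. (2021) model this by a bi-level problem with a vector-valued Upper-Level (UL) objective. The Lower-Level (LL) subproblem can rarely be solved exactly, so their algorithm works with a truncated objective $\varphi_K$ in place of the exact objective $\varphi$. Their main theorem justifies the replacement: as $K\to\infty$, the minimal points and efficient solutions of $\varphi_K$ converge to those of $\varphi$ in the Kuratowski–Painlevé sense.

The theorem consists of four inclusions, an upper and a lower one for each of the two sets, and the original proof treats them in turn. The upper inclusion for minimal points goes through weakly minimal points. The lower one, which is the hardest, is imported from two theorems of Lucchetti and Miglierina (2004) after a condition on recession cones is checked. Two further arguments carry the inclusions back to the solution space.

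We show that a single estimate gives all four. Take an efficient solution $a$ of either problem, and choose an efficient solution $b$ of the other problem that is at least as good as $a$ there. If $a$ and $b$ were far apart, strict convexity would make their midpoint dominate $a$ in the first problem. This reasoning does not depend on which of the two problems is the exact one.

Our contributions are the following.

- We give a self-contained proof of the theorem of Ye et al. (2021), consisting of one inequality and one compactness argument.
- We read two extensions off the same inequality: convergence without convexity of $\varphi_K$, and an error bound for each finite $K$.

## 2 Related Work

### 2.1 Multi-Objective Bi-Level Optimization

For one UL objective, Franceschi et al. (2018) proved that solutions of the truncated problem approach those of the exact problem. The theorem of Ye et al. (2021) is the multi-objective counterpart and is the work closest to ours. Later algorithms, such as FORUM (Ye et al., 2024) and gMOBA (Yang et al., 2024), come with stationarity guarantees for their iterates. Those guarantees address a different question from the convergence of entire Pareto sets.

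### 2.2 Stability in Multi-Objective Optimization

The stability of efficient sets was studied by Naccache (1979) and by Tanino and Sawaragi (1980); see also the book of Sawaragi et al. (1985). Convex problems are treated by Lucchetti and Miglierina (2004) and Miglierina and Molho (2005), and properly quasiconvex problems by Lalitha and Chatterjee (2012). This theory covers more general settings than ours, including varying feasible sets, and it customarily proves upper and lower convergence separately. Quantitative results include Hölder estimates for vector equilibria (Bednarczuk, 2007) and Lipschitz estimates under linear perturbations (Bianchi et al., 2012).

We borrow three classical ideas.

- An efficient solution below a given point can be found by minimizing the sum of the objectives (Benson, 1978). The existence of such a solution, called external stability, is a standard route to lower convergence (Sawaragi et al., 1985).
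- Passing to a midpoint is the usual way to see that weak and ordinary efficiency agree for strictly convex objectives. Auger et al. (2026, Lemma 2.6) give a recent statement of this fact.
- If two scalar functions differ by at most $\delta$, a minimizer of either is a $2\delta$-minimizer of the other.

Our contribution is to merge these ideas into one symmetric inequality. We know of no earlier proof of the theorem in this form.

## 3 The MOML Framework

### 3.1 Notations and Terminologies

Throughout, $\mathcal A\subseteq\mathbb R^n$ is nonempty and compact, $\|\cdot\|$ is the Euclidean norm, and $P=\mathbb R^m_+$. We write $u\le_P v$ if $u_i\le v_i$ for every $i$.

Let $g:\mathcal A\to\mathbb R^m$. A point $b\in\mathcal A$ *dominates* $a\in\mathcal A$ for $g$ if $g(b)\le_P g(a)$ and $g(b)\ne g(a)$. The points of $\mathcal A$ that are not dominated form the efficient solution set $\operatorname{Eff}g$. Its image $\operatorname{Min}g=g(\operatorname{Eff}g)$ is the minimal point set, or Pareto frontier.

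Appendix A recalls $P$-convexity, Kuratowski–Painlevé convergence and the Hausdorff distance $d_H$.

### 3.2 Formulation

Let $F:\mathbb R^p\times\mathbb R^n\to\mathbb R^m$ be jointly continuous, and let $f:\mathbb R^p\times\mathbb R^n\to\mathbb R$ be the LL objective. The exact problem is

$$
\min_{\alpha\in\mathcal A}\ \varphi(\alpha)=F(\omega^*(\alpha),\alpha),\qquad \omega^*(\alpha)=\arg\min_\omega f(\omega,\alpha).
$$

Given an initialization $\omega_0$ and a step size $\mu>0$, set $\omega_{k+1}(\alpha)=\omega_k(\alpha)-\mu\nabla_\omega f(\omega_k(\alpha),\alpha)$. The truncated problem is

$$
\min_{\alpha\in\mathcal A}\ \varphi_K(\alpha)=F(\omega_K(\alpha),\alpha).
$$

The subscript $K$ always counts LL steps, while $\varphi_i$ denotes the $i$th component of $\varphi$.

## 4 Convergence Analysis

We keep the hypotheses of Ye et al. (2021).

**Assumption 1.** For each $\alpha\in\mathcal A$, the function $f(\cdot,\alpha)$ has exactly one minimizer. The iterates $\omega_K(\alpha)$ are bounded uniformly in $K$ and $\alpha\in\mathcal A$.

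**Assumption 2.**

- (a) $F(\cdot,\alpha)$ is Lipschitz with a constant $L$ independent of $\alpha$.
- (b) $\omega_K\to\omega^*$ uniformly on $\mathcal A$.
- (c) $\mathcal A$ is convex.
- (d) Each $\varphi_K$ is $P$-convex, and $\varphi$ is strictly $P$-convex.

**Theorem 1** (Ye et al., 2021, Theorem 2). *If Assumptions 1 and 2 hold, then as $K\to\infty$,*

$$
\operatorname{Min}\varphi_K\to\operatorname{Min}\varphi
\qquad\text{and}\qquad
\operatorname{Eff}\varphi_K\to\operatorname{Eff}\varphi
$$

*in the Kuratowski–Painlevé sense.*

The proof is in Appendix B. As in the original, the statement concerns the solution sets of the two problems and not the iterates of a UL solver.

Assumption 1 serves only to define $\omega^*$. The bi-level structure enters only through Assumptions 2(a) and 2(b), which give

$$
\delta_K:=\sup_{\mathcal A}\|\varphi_K-\varphi\|\le L\sup_{\mathcal A}\|\omega_K-\omega^*\|\longrightarrow0. \tag{1}
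$$

## 5 Use Cases

This section records two by-products of the proof. Neither is needed for Theorem 1.

### 5.1 Nonconvex Truncated Objectives

The proof uses the convexity of $\varphi_K$ only to know that $\varphi_K$ is continuous. Hence Theorem 1 remains true when the $\varphi_K$ are merely continuous on $\mathcal A$.

This is useful because truncation can destroy convexity. Take $\mathcal A=[-1,1]$, $f=\frac12(\omega-\alpha^2)^2$, $F=\alpha^4-\alpha^2+\omega$, $\omega_0=0$ and $\mu=\frac12$. Then $\varphi=\alpha^4$ is strictly convex, while $\varphi_K=\alpha^4-2^{-K}\alpha^2$ is nonconvex for every $K$.

### 5.2 Strongly Convex Exact Objectives

**Theorem 2.** *Let $\mathcal A$ be convex, and let $\varphi$ and $\varphi_K$ be continuous on $\mathcal A$. Suppose that, for some $\sigma>0$, every $\varphi_i-\frac\sigma2\|\cdot\|^2$ is convex on $\mathcal A$. Then*

$$
d_H(\operatorname{Eff}\varphi_K,\operatorname{Eff}\varphi)\le4\sqrt{\delta_K/\sigma}.
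$$

*If $\varphi$ is also $M$-Lipschitz on $\mathcal A$, then*

$$
d_H(\operatorname{Min}\varphi_K,\operatorname{Min}\varphi)\le4M\sqrt{\delta_K/\sigma}+\delta_K.
$$

By (1), a uniform LL error of order $q^K$ with $0<q<1$ therefore gives errors of order $q^{K/2}$ for both sets.

## 6 Conclusions

The convergence theorem for MOML follows from one inequality in which the exact and truncated objectives may exchange roles. The two orders give upper and lower convergence, and comparing the exact problem with itself shows that the limit sets are closed. Any explicit lower bound on the gain at midpoints turns the argument into a rate.

## References

Auger, A., Brockhoff, D., Opravš, L., and Tušar, T. Pareto set characterization in constrained multiobjective optimization and the COBI problem generator. arXiv:2604.09131, 2026.

Bednarczuk, E. M. Strong pseudomonotonicity, sharp efficiency and stability for parametric vector equilibria. *ESAIM: Proceedings*, 17:9–18, 2007.

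Benson, H. P. Existence of efficient solutions for vector maximization problems. *J. Optim. Theory Appl.*, 26, 1978.

Bianchi, M., Miglierina, E., Molho, E., and Pini, R. Some results on condition numbers in convex multiobjective optimization. arXiv:1201.5795, 2012.

Franceschi, L., Frasconi, P., Salzo, S., Grazzi, R., and Pontil, M. Bilevel programming for hyperparameter optimization and meta-learning. In *ICML*, 2018.

Lalitha, C. S. and Chatterjee, P. Stability for properly quasiconvex vector optimization problem. *J. Optim. Theory Appl.*, 155, 2012.

Lucchetti, R. and Miglierina, E. Stability for convex vector optimization problems. *Optimization*, 53(5–6):517–528, 2004.

Miglierina, E. and Molho, E. Convergence of minimal sets in convex vector optimization. *SIAM J. Optim.*, 15(2):513–526, 2005.

Naccache, P. H. Stability in multicriteria optimization. *J. Math. Anal. Appl.*, 68, 1979.

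Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Sawaragi, Y., Nakayama, H., and Tanino, T. *Theory of Multiobjective Optimization*. Academic Press, 1985.

Tanino, T. and Sawaragi, Y. Stability of nondominated solutions in multicriteria decision-making. *J. Optim. Theory Appl.*, 30, 1980.

Yang, X., Yao, W., Yin, H., Zeng, S., and Zhang, J. Gradient-based algorithms for multi-objective bi-level optimization. arXiv:2406.05455, 2024.

Ye, F., Lin, B., Yue, Z., Guo, P., Xiao, Q., and Zhang, Y. Multi-objective meta learning. arXiv:2102.07121, 2021; also in *NeurIPS*, 2021. Numbering refers to the version of February 2021.

Ye, F., Lin, B., Cao, X., Zhang, Y., and Tsang, I. W. A first-order multi-gradient algorithm for multi-objective bi-level optimization. arXiv:2401.09257, 2024.

# Appendix

## A Additional Definitions

**Definition 1** (as in Ye et al., 2021). A map $g:\mathbb R^n\to\mathbb R^m$ is *$P$-convex* if each component is convex on $\mathbb R^n$, and *strictly $P$-convex* if each component is strictly convex on $\mathbb R^n$.

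Every real-valued convex function on $\mathbb R^n$ is continuous (Rockafellar, 1970, Corollary 10.1.1). Thus Assumption 2(d) makes $\varphi_K$ and $\varphi$ continuous.

Nothing changes if Assumption 2(d) is read as convexity on $\mathcal A$ alone. In that case $\varphi_K$ is continuous because the MOML algorithm requires it to be differentiable, and $\varphi$ is continuous on $\mathcal A$ as the uniform limit in (1).

**Definition 2.** Let $S_K$ and $S$ be nonempty subsets of a Euclidean space, and put

$$
\operatorname{Li}S_K=\{x:\lim_K\operatorname{dist}(x,S_K)=0\},\qquad
\operatorname{Ls}S_K=\{x:\liminf_K\operatorname{dist}(x,S_K)=0\}.
$$

Then $S_K\to S$ in the *Kuratowski–Painlevé sense* if $\operatorname{Ls}S_K\subseteq S\subseteq\operatorname{Li}S_K$. The *Hausdorff distance* $d_H(S_K,S)$ is the infimum of all $r$ such that every point of either set lies within distance $r$ of the other set.

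If $S$ is closed and $d_H(S_K,S)\to0$, then $S_K\to S$. Indeed, the triangle inequality gives $\operatorname{dist}(x,S_K)\to\operatorname{dist}(x,S)$ for every $x$, and this limit vanishes exactly on $S$.

## B Proofs of Theorems in Sections 4 and 5

Here $\mathcal A$ is compact and convex. For $a,b\in\mathcal A$, define the *midpoint gain*

$$
\Delta(a,b)=\min_{1\le i\le m}\Big[\max\{\varphi_i(a),\varphi_i(b)\}-\varphi_i\big(\tfrac{a+b}2\big)\Big].
$$

**Lemma 1.** *Let $g,h:\mathcal A\to\mathbb R^m$ be continuous, with at least one of them equal to $\varphi$, and let $\delta=\max_{\mathcal A}\|g-h\|$. For every $a$ in the closure of $\operatorname{Eff}g$, there is $b\in\operatorname{Eff}h$ with*

$$
\Delta(a,b)\le2\delta.
$$

*Proof.* Let $b$ minimize $h_1+\dots+h_m$ over the compact set $\{x\in\mathcal A:h(x)\le_P h(a)\}$, which contains $a$. A point dominating $b$ for $h$ would lie in this set and have a smaller sum. Hence $b\in\operatorname{Eff}h$.

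Put $c=\frac{a+b}2\in\mathcal A$. Some index $i$ satisfies $g_i(a)\le g_i(c)$. Otherwise, by continuity, $c$ would dominate for $g$ every point of $\mathcal A$ near $a$, including a point of $\operatorname{Eff}g$. For this $i$,

$$
\Delta(a,b)\ \le\ \max\{h_i(a),h_i(b)\}-g_i(c)+\delta\ \le\ h_i(a)-g_i(a)+\delta\ \le\ 2\delta.
$$

The first inequality replaces $\varphi_i$ by $h_i$ at the endpoints and by $g_i$ at the midpoint. One of these replacements is exact, and the other costs at most $\delta$. The second inequality uses $h_i(b)\le h_i(a)$ and the choice of $i$. ∎

The first paragraph of this proof works for any $a\in\mathcal A$, so all efficient sets below are nonempty.

### B.1 Proof of Theorem 1

*Proof.* The function $\Delta$ is continuous. Strict convexity gives $\Delta(a,b)>0$ whenever $a\ne b$.

Apply Lemma 1 with $g=h=\varphi$. Each $a$ in the closure of $\operatorname{Eff}\varphi$ has some $b\in\operatorname{Eff}\varphi$ with $\Delta(a,b)\le0$, so $a=b$. Thus $\operatorname{Eff}\varphi$ is compact, and so is its image $\operatorname{Min}\varphi$. It therefore suffices to prove convergence in $d_H$.

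Fix $\varepsilon>0$. The pairs $(a,b)\in\mathcal A\times\mathcal A$ with

$$
\|a-b\|+\|\varphi(a)-\varphi(b)\|\ge\varepsilon
$$

form a compact set on which $\Delta>0$. By (1), for all large $K$ we have $\Delta>2\delta_K$ throughout this set. For such $K$, apply Lemma 1 with $(g,h)=(\varphi,\varphi_K)$ and with $(g,h)=(\varphi_K,\varphi)$. In both cases, every $a\in\operatorname{Eff}g$ has some $b\in\operatorname{Eff}h$ with $(a,b)$ outside the set, so

$$
\|a-b\|<\varepsilon,\qquad
\|g(a)-h(b)\|\le\|\varphi(a)-\varphi(b)\|+\delta_K<\varepsilon+\delta_K.
$$

Hence $d_H(\operatorname{Eff}\varphi_K,\operatorname{Eff}\varphi)\le\varepsilon$ and $d_H(\operatorname{Min}\varphi_K,\operatorname{Min}\varphi)\le\varepsilon+\delta_K$ for all large $K$. Since $\varepsilon$ was arbitrary, both distances tend to zero. ∎

### B.2 Proof of Theorem 2

*Proof.* Strong convexity gives

$$
\tfrac12\big(\varphi_i(a)+\varphi_i(b)\big)-\varphi_i\big(\tfrac{a+b}2\big)\ge\tfrac\sigma8\|a-b\|^2
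$$

for every $i$, so $\Delta(a,b)\ge\frac\sigma8\|a-b\|^2$. Apply Lemma 1 to $\varphi$ and $\varphi_K$ in both orders. Each resulting pair satisfies $\|a-b\|\le4\sqrt{\delta_K/\sigma}$, which proves the first bound. If $\varphi$ is $M$-Lipschitz, the pair also satisfies $\|g(a)-h(b)\|\le M\|a-b\|+\delta_K$, which proves the second. ∎
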